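# Dimension-Free Variance Reduction for Non-Log-Concave Posterior Sampling in Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduction finds a stationary point of a non-convex sum of $n$ functions at an amortized cost of $\sqrt n$ component gradients per step, in any dimension. Existing variance-reduced samplers lose a polynomial factor in the dimension $d$. We remove this loss for linear inverse problems with Gaussian noise and an arbitrary positive prior density. Given $n$ measurement blocks with mean-squared smoothness $L$ and initial KL divergence at most $K$, our sampler reaches relative Fisher information $\varepsilon$ with $\widetilde O(n+\sqrt n\,LK/\varepsilon)$ block gradients. It targets the posterior exactly, uses the prior only through a denoiser, and needs no bound on the gradient variance. Under a Poincaré or log-Sobolev inequality, its last iterate converges geometrically. A Langevin version with an inexact score-based prior has the same measurement cost. Finally, we prove that this cost is optimal up to logarithmic factors for every $n$ and every sufficiently large ratio $LK/(\sqrt n\varepsilon)$, once $K$ and $d$ are large enough.

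## 1 Introduction

Large inverse problems are solved by touching a few measurements at a time. For point estimation, the benefit is well understood. SPIDER [10] and PAGE [15] find a point with squared gradient norm at most $\varepsilon$ using $O(n+\sqrt n\,L\Delta/\varepsilon)$ component gradients, where $\Delta$ is the initial suboptimality. This rate is optimal and does not depend on the dimension.

For sampling, Balasubramanian et al. [1] proposed small relative Fisher information (FI) as the counterpart of stationarity. Sahin, Tanriverdi, Sharif and Hashemi [18] brought momentum, STORM and PAGE into this framework in order to sample imaging posteriors from mini-batches of MRI coils or CT views. Their best bound is $O(\sigma^2L^2d^2/\varepsilon^3)$, where $\sigma^2$ bounds the gradient variance. Their work leaves open whether subsampling can be as efficient for posterior sampling as it is for optimization.

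Recent high-accuracy samplers do not settle this question. With exact gradients, $\widetilde O(d^{1/3}LK/\varepsilon)$ queries suffice [5, 8], and subpolynomial dimension dependence is now known in related settings [13, 17]. Each such query reads all $n$ blocks. For finite sums with a log-Sobolev constant $C_{\rm LS}$, Chen et al. [4] improved on [14] and obtained $\widetilde O(n+\sqrt{nd}\,LC_{\rm LS})$. However, $\sqrt{nd}\ge n$ whenever $d\ge n$, as is usual in imaging. The MRI experiment of [18] has $n=96$ and $d=256^2$.

The dimension enters because a sampler never slows down. In time $t$, Brownian motion moves the iterate by $\sqrt{dt}$, so a stored gradient becomes stale at a rate that grows with $d$. We therefore do not try to keep the gradient estimator accurate. We add Gaussian noise to every stored quantity, with a covariance chosen so that the stored quantities become exact latent variables of the posterior. The estimator has large variance, but its conditional bias is controlled by the entropy that is dissipated when those variables are redrawn.

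The construction combines two known ideas. The first removes a quadratic term with one Gaussian auxiliary variable. This is the Hubbard–Stratonovich transformation, used in imaging in [11, 16]. A related covariance correction [20] removes the bias of split Gibbs samplers with diffusion priors [21]. The second idea is a telescoping sum over batch sizes, as in multilevel Monte Carlo [12] and nested variance reduction [22]. What is new is to give each level its own auxiliary variable and refresh rate, and to show that rarely refreshed levels slow the chain by only a logarithmic factor.

We prove the following results, which Table 1 compares with earlier work.

- An exact Gibbs sampler reaches FI at most $\varepsilon$ with $\widetilde O(n+\sqrt n\,LK/\varepsilon)$ block gradients. It can run with $\widetilde O(1)$ block gradients per iteration. The prior need not be smooth or satisfy any functional inequality.
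- Its last iterate converges in total variation (TV) with fixed parameters. Under a log-Sobolev inequality, high accuracy costs $\widetilde O(n+\sqrt n\,LC_{\rm LS})$.
- The FI guarantee extends to score-based generative model (SGM) priors, with an additive term for the score error and the same measurement cost.
- A matching lower bound holds for all randomized algorithms, even if they evaluate the prior far more often than the likelihood.

**Table 1.** Block-gradient complexity. The earlier results also cover nonlinear components, and their $L$ includes the smoothness of the prior. The first two rows take $K=O(d)$.

| Algorithm | Block gradients | Guarantee |
|---|---|---|
| ML-VRLD [18] | $O(\sigma^4L^2d^2/\varepsilon^4)$ | FI |
| SL-VRLD [18] | $O(\sigma^2L^2d^2/\varepsilon^3)$ | FI |
| Full-batch proximal sampler [5, 8] | $\widetilde O(n\,d^{1/3}LK/\varepsilon)$ | FI |
| **Theorems 1 and 3** | $\widetilde O(n+\sqrt n\,LK/\varepsilon)$ | FI |
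| **Theorem 4**, in its range | $\Omega(n+\sqrt n\,LK/\varepsilon)$ | FI |
| Finite-sum proximal sampler [4] | $\widetilde O(n+\sqrt{nd}\,LC_{\rm LS})$ | TV, log-Sobolev |
| **Theorem 2** | $\widetilde O(n+\sqrt n\,LC_{\rm LS})$ | KL, log-Sobolev |

## 2 Preliminaries

### 2.1 Stationarity in Sampling

For probability measures $\mu\ll\pi$, write
$$\mathrm{KL}(\mu\|\pi)=\mathbb E_\mu\log\frac{d\mu}{d\pi},\qquad \mathrm{FI}(\mu\|\pi)=\mathbb E_\mu\Big\|\nabla\log\frac{d\mu}{d\pi}\Big\|^2 .$$
The second quantity is the squared norm of the Wasserstein gradient of the first. Both are convex in $\mu$. We are given an initial law with $\mathrm{KL}(\mu_0\|\pi)\le K$ and seek a sample whose law has FI at most $\varepsilon$.

### 2.2 Posterior Sampling from Measurement Blocks

Let $p\propto e^{-h}$ be a prior density, with $h:\mathbb R^d\to\mathbb R$ measurable. We observe $n$ blocks of linear measurements in Gaussian noise. After rescaling the blocks, the posterior is
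$$\pi\propto e^{-f-h},\qquad f=\frac1n\sum_{i=1}^nf_i,\qquad f_i(x)=\tfrac12\|A_ix-y_i\|^2 .$$
Put $H_i=A_i^\top A_i$, $H=\frac1n\sum_iH_i$ and $c=-\nabla f(0)$, so that $\nabla f(x)=Hx-c$.

A *block gradient* is one evaluation of some $\nabla f_i$, and this is our only access to the measurements. A product $H_iv=\nabla f_i(v)-\nabla f_i(0)$ costs two block gradients.

### 2.3 Access to the Prior

A *denoiser* at precision $\Lambda$ takes $z\in\mathbb R^d$ and returns a draw from
$$p_\Lambda(x\mid z)\propto p(x)\exp\big(-\tfrac\Lambda2\|x-z\|^2\big).$$
This is the output of an exact reverse diffusion started at noise variance $1/\Lambda$, as used in [21]. It does not involve the measurements. Section 3 assumes a denoiser, and Section 4 replaces it with an approximate score.

## 3 Variance Reduction with a Gaussian Ladder

### 3.1 The Estimator

We use the mean-squared smoothness condition under which [18] analyzes SL-VRLD.

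**Assumption 1.** For all $x,x'$, we have $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\le L^2\|x-x'\|^2$. Equivalently, $\frac1n\sum_iH_i^2\preceq L^2I$.

Fix an integer batch size $1\le b\le\sqrt n$ and a failure probability $\eta\in(0,\frac12]$. For $1\le j\le J:=1+\lceil\log_2(n/b)\rceil$, define
$$b_j=\min\{2^{j-1}b,n\},\quad \lambda=\log\frac{2dJ}\eta,\quad \delta_j=\frac{13\lambda\sqrt n\,L}{b_j},\quad \Lambda=\sum_{j=1}^J\delta_j,\quad q_j=\frac{\delta_j}\Lambda. \tag{1}$$
For $1\le j<J$, let $\widehat H_j$ be the average of $H_i$ over $b_j$ independent uniform indices. These indices are drawn once and then kept. Set $\widehat H_0=0$, $\widehat H_J=H$, and
$$D_j=\widehat H_j-\widehat H_{j-1},\qquad P_j=\delta_jI-D_j,\qquad\text{so that}\quad \sum_jP_j=\Lambda I-H. \tag{2}$$
We call this ladder of batches *good* if $\|D_j\|\le\delta_j/2$ for every $j$. It is good with probability at least $1-\eta$ (Lemma 4). This event does not depend on the data $y_i$ or on the prior. All upper bounds below are conditional on a good ladder.

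The sampler stores $J$ vectors $w=(w_1,\dots,w_J)$ and targets
$$\Pi(dx,dw)=\pi(dx)\prod_{j=1}^J\mathcal N(dw_j;\,P_jx,\,P_j). \tag{3}$$
As a function of $x$, the $j$th Gaussian density is proportional to $\exp(\langle w_j,x\rangle-\frac12x^\top P_jx)$. By (2), the matrix $H$ cancels, and
$$\Pi(x\mid w)=p_\Lambda(x\mid z(w)),\qquad z(w)=\frac1\Lambda\Big(c+\sum_jw_j\Big). \tag{4}$$
The *Gaussian ladder (GL) estimator* of $\nabla f(x)$ is
$$g(x,w)=\Lambda\,(x-z(w))=\nabla f(x)-\sum_j(w_j-P_jx). \tag{5}$$
Evaluating it requires no block gradients. The measurements are used only in the following operation.

**Refresh.** Draw a level $j$ with probability $q_j$, and redraw $w_j\sim\mathcal N(P_jx,P_j)$.

The Gaussian draw can be made exactly with $O(b_j\log2d)$ block gradients in expectation (Lemma 5). A large batch is expensive, but it constrains $x$ only with the small precision $\delta_j$, so it can be refreshed rarely.

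### 3.2 GL-Gibbs

To initialize, compute $c$, draw $x_0\sim\mu_0$, and draw all $w_j\sim\mathcal N(P_jx_0,P_j)$ independently. For $k=1,2,\dots$:

1. Draw $x_k\sim p_\Lambda(\cdot\mid z(w))$.
2. Perform one refresh at $x_k$.

Both steps preserve $\Pi$. Let $\mu_k$ be the law of $x_k$.

**Theorem 1 (Informal).** *Under Assumption 1, a uniformly chosen iterate of GL-Gibbs has FI at most $\varepsilon$ after $\widetilde O(n+\sqrt n\,LK/\varepsilon)$ expected block gradients.*

**Remark 1.** With $b=1$, an iteration costs $\widetilde O(1)$ expected block gradients. With $b=\lfloor\sqrt n\rfloor$, the number of denoiser calls is $\widetilde O(1+LK/\varepsilon)$. In both cases the memory consists of $O(\log 2n)$ vectors and the batch indices.

The formal statement is in Appendix B.3.1. Because the chain is exact, its last iterate converges without any decaying schedule.

**Theorem 2 (Informal).** *Under Assumption 1, $\mu_k\to\pi$ in TV. If $\pi$ satisfies a log-Sobolev or Poincaré inequality with constant $C$, the error in KL or $\chi^2$, respectively, decays geometrically. Each halving of the error bound costs $\widetilde O(n+\sqrt n\,LC)$ expected block gradients.*

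Thus the cost under a Poincaré inequality is logarithmic in $1/\varepsilon$, given a finite initial $\chi^2$ divergence. The corresponding bound of [18] is of order $\varepsilon^{-3}$.

## 4 Variance Reduction with an Inexact SGM Prior

Suppose now that only a score network $\mathcal S$ is available.

**Assumption 2.** The gradient $\nabla h$ is $L_h$-Lipschitz, and $\|\mathcal S(x)+\nabla h(x)\|\le\varepsilon_{\mathcal S}$ for all $x$.

The algorithm *GL-VRLD* has the same initialization as GL-Gibbs and a step size $\gamma$. Each iteration has two steps.

1. Draw $s\sim\mathrm{Unif}[0,\gamma]$ and $Z\sim\mathcal N(0,I)$, and set
$$x\leftarrow x-s\,\big(g(x,w)-\mathcal S(x)\big)+\sqrt{2s}\,Z. \tag{6}$$
2. With probability $J\Lambda\gamma$, perform one refresh at $x$.

To produce the output, choose $k$ uniformly from $\{1,\dots,N\}$, run $k-1$ iterations, and apply (6) once more with $s\sim\mathrm{Unif}[0,\gamma/2]$.

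**Theorem 3 (Informal).** *Under Assumptions 1 and 2, GL-VRLD reaches FI at most $\varepsilon+40\varepsilon_{\mathcal S}^2$ with $\widetilde O(n+\sqrt n\,LK/\varepsilon)$ expected block gradients. For small $\varepsilon$, it uses $\widetilde O((L+L_h)^2dK/\varepsilon^2)$ score evaluations.*

Up to logarithms, the number of score evaluations is that of full-batch Langevin Monte Carlo [1] with smoothness $L+L_h$. The number of block gradients does not depend on $L_h$, because the refresh probability is proportional to the step size.

## 5 Lower Bound

Consider randomized algorithms that may request block gradients and at most $M$ evaluations of $(h,\nabla h)$, all at arbitrary points.

**Theorem 4 (Informal).** *Let $T\asymp LK/(\sqrt n\varepsilon)$ be at least one, and suppose $\min\{K,d\}\gtrsim nT^5\log(nTM)$. Then reaching FI at most $\varepsilon$ requires $\Omega(n+\sqrt n\,LK/\varepsilon)$ block gradients.*

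The budget $M$ enters only through its logarithm. For $K\asymp d$, the normalization of [18], GL-VRLD is therefore optimal up to logarithms whenever $d\gtrsim nT^5\log d$.

The proof adapts the chain functions and soft projection of Carmon et al. [3], the direct sum of Fang et al. [10], and the low-temperature reduction of Chewi et al. [7]. Here the likelihood must be quadratic, and the many prior queries must not help. We place the links of the chain in the likelihood as random rotations. The prior can recognize the next hidden direction but does not reveal it.

## 6 Conclusion

For linear inverse problems, posterior sampling attains the variance-reduced rate of non-convex optimization up to logarithms, with the initial KL divergence in place of the initial suboptimality. Three limitations remain. The cancellation in (4) needs a quadratic likelihood. The lower bound does not cover $\varepsilon\to0$ at fixed $K$. Finally, we have not optimized the logarithmic factors or tested the samplers numerically.

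# Appendix

## A DISCUSSION ON ASSUMPTIONS

- Assumption 1 holds for every linear model with $L^2=\|H\|\max_i\|H_i\|\le n\|H\|^2$. With this choice, $\sqrt n\,L$ never exceeds the full-batch quantity $n\|H\|$. It is smaller by a factor of order $\sqrt n$ when $\max_i\|H_i\|=O(\|H\|)$.
- We do not assume bounded variance. Since $\nabla f_i-\nabla f$ is affine, a variance bound on all of $\mathbb R^d$ would force $H_i=H$ for every $i$. This excludes the subsampling of distinct coils or views.
- The score condition in Assumption 2 follows from Assumptions 5 and 6 of [18] at a fixed smoothing level.

## B THEOREMS AND LEMMAS

### B.1 Notation

Norms are Euclidean for vectors and spectral for matrices. We write $w_{-j}$ for $w$ without its $j$th component. For a law $\nu$ of $(x,w)$, define
$$\mathcal D_j(\nu)=\mathbb E_\nu\,\mathrm{KL}\big(\nu(dw_j\mid x,w_{-j})\,\big\|\,\mathcal N(P_jx,P_j)\big),\qquad \mathcal D(\nu)=\sum_jq_j\mathcal D_j(\nu).$$
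The batch sizes satisfy $b_{j-1}\le b_j\le2b_{j-1}$ and $\sum_j1/b_j\le2/b$. Consequently,
$$\delta_1\le\Lambda\le2\delta_1,\qquad \sum_jq_jb_j\le Jb,\qquad \sum_jb_j\le3n. \tag{7}$$

### B.2 Lemmas

The first three lemmas are known.

**Lemma 1** ([1]; restated as Lemma 1 of [18]). *Let $\varpi\propto e^{-U}$ with $\nabla U$ Lipschitz. Let $x_t=x_0-tv+\sqrt2B_t$, where $v$ is an integrable function of $x_0$ and $B$ is an independent Brownian motion. The law $\xi_t$ of $x_t$ satisfies*
$$\tfrac d{dt}\mathrm{KL}(\xi_t\|\varpi)\le-\tfrac34\mathrm{FI}(\xi_t\|\varpi)+\mathbb E\|\nabla U(x_t)-v\|^2.$$

**Lemma 2** ([6]). *If $\varpi\propto e^{-U}$ on $\mathbb R^d$ and $\nabla U$ is $\ell$-Lipschitz, then $\mathbb E_\xi\|\nabla U\|^2\le\mathrm{FI}(\xi\|\varpi)+2\ell d$ for every law $\xi$.*

**Lemma 3** (Tensorization [2, Chapters 3 and 4]). *For a product measure $\Gamma=\bigotimes_j\Gamma_j$, a law $\xi$ and a function $r\in L^2(\Gamma)$,*
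$$\mathrm{KL}(\xi\|\Gamma)\le\sum_j\mathbb E_\xi\mathrm{KL}\big(\xi(\cdot\mid w_{-j})\|\Gamma_j\big),\qquad \mathrm{Var}_\Gamma(r)\le\sum_j\mathbb E_\Gamma\mathrm{Var}(r\mid w_{-j}).$$

The next two lemmas show that the refresh can be implemented.

**Lemma 4.** *Under Assumption 1, the ladder is good with probability at least $1-\eta$.*

*Proof.* Let $X_l$ be independent centered symmetric $d\times d$ matrices with $\|X_l\|\le R$ and $\|\sum_l\mathbb EX_l^2\|\le v$. The matrix Bernstein inequality [19] gives
$$\Big\|\sum_lX_l\Big\|\le\sqrt{2v\lambda}+\tfrac23R\lambda$$
with probability at least $1-2de^{-\lambda}$.

Assumption 1 implies $0\preceq H_i\preceq\sqrt n\,LI$ and $0\preceq H\preceq LI$. For $X_l=(H_{i_l}-H)/b_j$, we may therefore take $R=\sqrt n\,L/b_j$ and $v=L^2/b_j$. Since $\lambda\ge1$ and $b_j\le n$, a union bound shows that with probability at least $1-\eta$,
$$\|\widehat H_j-H\|\le2.1\,\lambda\sqrt n\,L/b_j\qquad(1\le j\le J).$$
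For $j\ge2$, the bound $b_j\le2b_{j-1}$ gives $\|D_j\|\le6.3\,\lambda\sqrt n\,L/b_j$. For $j=1$, the bound $b\le\sqrt n$ gives $\|D_1\|\le L+\|\widehat H_1-H\|\le3.1\,\lambda\sqrt n\,L/b_1$. Both are at most $\delta_j/2$. $\square$

**Lemma 5.** *Let $D$ be symmetric with $\|D\|\le\delta/2$. One can sample $\mathcal N(0,\delta I-D)$ exactly with $O(\log2d)$ expected products with $D$ and $O(d)$ memory.*

*Proof.* We use rejection sampling with a lazily evaluated test, as in the series method of [9]. The spectrum of $Q=I-D/\delta$ lies in $[\frac12,\frac32]$.

Truncate the binomial series of $Q^{1/2}$ at degree $m=\lceil\log_2d\rceil+4$, which causes an error of at most $2^{-m}$. Add $2^{-m}I$ and call the result $R$. Then $R$ commutes with $Q$ and $Q^{1/2}\preceq R\preceq Q^{1/2}+2^{1-m}I$. Hence $R^2\preceq2I$, and $W:=R^2Q^{-1}-I$ satisfies $0\preceq W\preceq I/d$.

Draw $Z\sim\mathcal N(0,I)$ and $E\sim\mathrm{Exp}(1)$, and accept if $Z^\top WZ\le2E$. By Jensen's inequality, the acceptance probability is at least $e^{-\operatorname{tr}W/2}\ge e^{-1/2}$. An accepted $Z$ has law $\mathcal N(0,(I+W)^{-1})$, so $\sqrt\delta\,RZ\sim\mathcal N(0,\delta Q)$.

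To perform the test, expand $Q^{-1}$ in its Neumann series. Degree $k$ determines $Z^\top WZ$ to within $2^{-k}\|RZ\|^2$. The density of $2E$ is at most $\frac12$, so the test is still undecided with probability at most $2^{1-k}\mathbb E\|RZ\|^2\le4d\,2^{-k}$. A trial therefore needs $O(\log2d)$ expected products, and Wald's identity completes the proof. $\square$

A product with $D_j$ costs at most $4b_j$ block gradients. By (7), the expected costs are
$$O(n\log2d)\ \text{ for initialization},\qquad O(Jb\log2d)\ \text{ per refresh}. \tag{8}$$

The following lemma is the main step. A single quantity bounds both the progress made by a refresh and the conditional bias of the estimator.

**Lemma 6.** *Fix a good ladder. Suppose $\mathrm{KL}(\nu\|\Pi)<\infty$, and let $\nu'$ be the law after one refresh. Then*
$$\mathrm{KL}(\nu'\|\Pi)\le\mathrm{KL}(\nu\|\Pi)-\mathcal D(\nu), \tag{9}$$
$$\mathbb E_\nu\big\|\mathbb E_\nu[g\mid x]-\nabla f(x)\big\|^2\le3J\Lambda\,\mathcal D(\nu). \tag{10}$$

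*Proof.* By the chain rule, redrawing $w_j$ lowers the KL divergence by exactly $\mathcal D_j(\nu)$. Averaging over $j$ and using convexity gives (9).

Let $\xi$ be a law with $\mathrm{KL}(\xi\|\mathcal N(P_jx,P_j))=a<\infty$, and put $u=\mathbb E_\xi w_j-P_jx$. The Donsker–Varadhan inequality gives, for every vector $v$,
$$\langle v,u\rangle\le a+\tfrac12v^\top P_jv\le a+\tfrac34\delta_j\|v\|^2 .$$
Taking $v=2u/(3\delta_j)$ yields $\|u\|^2\le3\delta_ja$. Apply this to $\xi=\nu(\cdot\mid x,w_{-j})$ and use Jensen's inequality over $w_{-j}$:
$$\mathbb E_\nu\big\|\mathbb E_\nu[w_j-P_jx\mid x]\big\|^2\le3\delta_j\mathcal D_j(\nu).$$
Now (10) follows from (5), the Cauchy–Schwarz inequality over the $J$ levels, and $\delta_j=\Lambda q_j$. $\square$

### B.3 Theorems

#### B.3.1 Proof of Theorem 1 (GL-Gibbs: FI convergence)

**Theorem 1.** *Let Assumption 1 hold, let $\mathrm{KL}(\mu_0\|\pi)\le K$, and fix a good ladder. Then*
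$$\sum_{k\ge1}\mathrm{FI}(\mu_k\|\pi)\le3J\Lambda K .$$
*For $N=\lceil3J\Lambda K/\varepsilon\rceil$, the law $\frac1N\sum_{k=1}^N\mu_k$ has FI at most $\varepsilon$. The expected number of block gradients is*
$$O\Big(\log(2d)\Big[n+J^2\lambda\,\frac{\sqrt n\,LK}{\varepsilon}\Big]\Big). \tag{11}$$

*Proof.* Let $\nu_k$ be the law of $(x_k,w)$ just after step 1 of iteration $k$. At initialization, the joint KL divergence equals $\mathrm{KL}(\mu_0\|\pi)$. Step 1 preserves $\Pi$ and so cannot increase it. Together with (9), this gives
$$\mathrm{KL}(\nu_1\|\Pi)\le K,\qquad \mathrm{KL}(\nu_{k+1}\|\Pi)\le\mathrm{KL}(\nu_k\|\Pi)-\mathcal D(\nu_k). \tag{12}$$

By (4), $\nu_k(\cdot\mid w)=\Pi(\cdot\mid w)$. Hence $r_k=d\nu_k/d\Pi$ depends only on $w$, and
$$\bar r_k(x):=\frac{d\mu_k}{d\pi}(x)=e^{-\frac12x^\top(\Lambda I-H)x}\int e^{\langle\sum_jw_j,\,x\rangle}\,r_k(w)\prod_j\mathcal N(dw_j;0,P_j).$$
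The integral is a Laplace transform that is finite for Lebesgue-almost every $x$. By convexity it is finite everywhere. It is therefore smooth and may be differentiated under the integral sign, which gives
$$\nabla\bar r_k(x)=\sum_j\mathbb E_\Pi\big[r_k\,(w_j-P_jx)\mid x\big]. \tag{13}$$
Dividing by $\bar r_k$ and using (5), we obtain $\nabla\log\bar r_k(x)=\nabla f(x)-\mathbb E_{\nu_k}[g\mid x]$. So the FI equals the mean-squared conditional bias, and (10) yields
$$\mathrm{FI}(\mu_k\|\pi)\le3J\Lambda\,\mathcal D(\nu_k). \tag{14}$$
Summing (14) and telescoping (12) proves the first claim. The second follows from convexity of FI. The cost follows from (8), $\Lambda b\le26\lambda\sqrt n\,L$ and $Jb=O(n)$. $\square$

#### B.3.2 Proof of Theorem 2 (GL-Gibbs: last-iterate convergence)

**Theorem 2.** *Let Assumption 1 hold, fix a good ladder, and put $\tau(C)=\Lambda(\frac32JC+1/\delta_J)$.*

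*(a) If $\mathrm{KL}(\cdot\|\pi)\le\frac12C_{\rm LS}\mathrm{FI}(\cdot\|\pi)$, then $\mathrm{KL}(\mu_{k+1}\|\pi)\le e^{-k/\tau(C_{\rm LS})}\,\mathrm{KL}(\mu_0\|\pi)$.*

*(b) If $\mathrm{Var}_\pi\phi\le C_{\rm PI}\mathbb E_\pi\|\nabla\phi\|^2$ for all smooth $\phi\in L^2(\pi)$, then $\chi^2(\mu_{k+1}\|\pi)\le e^{-k/\tau(C_{\rm PI})}\chi^2(\mu_0\|\pi)$.*

*(c) For every $\mu_0$ with a density, $\|\mu_k-\pi\|_{\rm TV}\to0$.*

*Running $\lceil\tau(C)\rceil$ iterations costs $O\big(J\log(2d)\,[n+J\lambda\sqrt n\,LC]\big)$ expected block gradients.*

*Proof.* (a) Given $x$, the law $\Pi(\cdot\mid x)$ is a product measure. The chain rule, Lemma 3 and (14) give
$$\mathrm{KL}(\nu_k\|\Pi)\le\mathrm{KL}(\mu_k\|\pi)+\sum_j\mathcal D_j(\nu_k)\le\Big(\tfrac32J\Lambda C_{\rm LS}+\frac1{q_J}\Big)\mathcal D(\nu_k)=\tau(C_{\rm LS})\,\mathcal D(\nu_k).$$
Insert this into (12), iterate, and pass to the $x$-marginal.

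(b) On $L^2(\Pi)$, define the orthogonal projections $\mathsf E=\mathbb E_\Pi[\cdot\mid w]$ and $\mathsf E_j=\mathbb E_\Pi[\cdot\mid x,w_{-j}]$. Put $\mathsf R=\sum_jq_j\mathsf E_j$ and $\mathcal V_j(r)=\mathbb E_\Pi(r-\mathsf E_jr)^2$. Then $r_1=\mathsf E(d\mu_0/d\pi)$ and $r_{k+1}=\mathsf E\mathsf Rr_k$. By convexity,
$$\mathrm{Var}_\Pi(r_{k+1})\le\mathrm{Var}_\Pi(r_k)-\sum_jq_j\mathcal V_j(r_k). \tag{15}$$
In the $j$th term of (13) we may replace $r_k$ by $r_k-\mathsf E_jr_k$, because $w_j-P_jx$ is centered given $(x,w_{-j})$. Testing against unit vectors and using $\|P_j\|\le\frac32\delta_j$, the Cauchy–Schwarz inequality gives
$$\mathbb E_\pi\|\nabla\bar r_k\|^2\le\tfrac32J\sum_j\delta_j\mathcal V_j(r_k).$$
By the law of total variance and Lemma 3,
$$\mathrm{Var}_\Pi(r_k)\le\mathrm{Var}_\pi(\bar r_k)+\sum_j\mathcal V_j(r_k)\le\tau(C_{\rm PI})\sum_jq_j\mathcal V_j(r_k).$$
Combining this with (15) proves (b).

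(c) The operator $\mathsf E\mathsf R\mathsf E$ is a positive semidefinite contraction. Its powers converge strongly to the projection onto its fixed space. A fixed function satisfies $\mathsf Er=r$ and $\mathcal V_j(r)=0$ for all $j$. It is thus a function of $w$ alone and, by Lemma 3, also a function of $x$ alone. Since $\Pi$ has a positive density, it is constant.

Hence $r_k\to1$ in $L^2(\Pi)$ whenever $r_1\in L^2(\Pi)$. The operators are also $L^1$ contractions, and $L^2$ is dense in $L^1$. So $r_k\to1$ in $L^1$ in general.

The cost bound follows from (8) and $\Lambda/\delta_J\le2n/b$. $\square$

#### B.3.3 Proof of Theorem 3 (GL-VRLD with SGM prior: FI convergence)

**Theorem 3.** *Let Assumptions 1 and 2 hold and fix a good ladder. Let $\mu_0$ have a finite second moment and $\mathrm{KL}(\mu_0\|\pi)\le K$. Put $\ell=L_h+\Lambda$. For $\gamma\le1/(5J\ell)$, the output law $\bar\mu$ satisfies*
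$$\mathrm{FI}(\bar\mu\|\pi)\le\frac{16K}{N\gamma}+96\,\ell^2d\gamma+40\,\varepsilon_{\mathcal S}^2. \tag{16}$$
*In particular, choose*
$$b=\lfloor\sqrt n\rfloor,\qquad \gamma=\min\Big\{\frac1{5J\ell},\frac\varepsilon{192\,\ell^2d}\Big\},\qquad N=\Big\lceil\frac{32K}{\gamma\varepsilon}\Big\rceil.$$
*Then $\ell\le L_h+52\lambda L$ and $\mathrm{FI}(\bar\mu\|\pi)\le\varepsilon+40\varepsilon_{\mathcal S}^2$. The algorithm uses at most $N$ score evaluations, and its expected number of block gradients satisfies (11).*

*Proof.* The drift grows at most linearly, so all iterates have finite second moments. Consider one iteration that starts from a law $\nu$ with $\mathrm{KL}(\nu\|\Pi)<\infty$. Let $\nu^t$ be the law after the move (6) with $s=t$, and let $\mu^t$ be its $x$-marginal. Define
$$\mathcal F(\nu^t)=\mathbb E_{w\sim\nu}\,\mathrm{FI}\big(\nu^t(\cdot\mid w)\,\|\,\Pi(\cdot\mid w)\big).$$

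*The move.* Condition on $w$. By (4), $\Pi(\cdot\mid w)\propto e^{-U}$, where $\nabla U=\nabla h+g(\cdot,w)$ is $\ell$-Lipschitz. Write $x$ for the starting point and $x_t$ for the moved point. Let $v=g(x,w)-\mathcal S(x)$ and $e=\nabla U(x_t)-v$. Then
$$\|e\|\le\varepsilon_{\mathcal S}+\ell\|x_t-x\|\le\varepsilon_{\mathcal S}+\ell t\big(\|e\|+\|\nabla U(x_t)\|\big)+\ell\sqrt{2t}\,\|Z\| .$$
Since $\ell t\le\frac15$, we may rearrange, square and apply Lemma 2:
$$\mathbb E\|e\|^2\le5\big(\varepsilon_{\mathcal S}^2+\ell^2t^2\,\mathbb E\|\nabla U(x_t)\|^2+2\ell^2td\big)\le\tfrac14\mathrm{FI}\big(\nu^t(\cdot\mid w)\|\Pi(\cdot\mid w)\big)+\beta,$$
where $\beta=5\varepsilon_{\mathcal S}^2+12\ell^2d\gamma$. Now integrate Lemma 1 and average over $w$, whose law does not change during the move:
$$\mathrm{KL}(\nu^s\|\Pi)\le\mathrm{KL}(\nu\|\Pi)-\frac12\int_0^s\mathcal F(\nu^t)\,dt+s\beta .$$

*The refresh.* By (9) and convexity, step 2 lowers the divergence by at least $J\Lambda\gamma\,\mathcal D(\nu^s)$. Average over $s\sim\mathrm{Unif}[0,\gamma]$, and use $\mathbb P(s\ge t)\ge\frac12$ for $t\le\gamma/2$. The law $\nu^+$ at the end of the iteration satisfies
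$$\mathrm{KL}(\nu^+\|\Pi)\le\mathrm{KL}(\nu\|\Pi)-\int_0^{\gamma/2}\Big(\tfrac14\mathcal F(\nu^t)+J\Lambda\,\mathcal D(\nu^t)\Big)dt+\frac{\gamma\beta}2. \tag{17}$$

*The marginal.* For $t>0$, every $\nu^t(\cdot\mid w)$ is a mixture of Gaussians with covariance $2tI$. We may therefore differentiate under the integral over $w$, which gives $\nabla\log\mu^t(x)=\mathbb E_{\nu^t}[\nabla_x\log\nu^t(x\mid w)\mid x]$. Hence
$$\nabla\log\frac{\mu^t}\pi(x)=\mathbb E_{\nu^t}\Big[\nabla_x\log\frac{\nu^t(x\mid w)}{\Pi(x\mid w)}\,\Big|\,x\Big]+\nabla f(x)-\mathbb E_{\nu^t}[g\mid x].$$
Jensen's inequality and (10) give
$$\mathrm{FI}(\mu^t\|\pi)\le2\mathcal F(\nu^t)+6J\Lambda\,\mathcal D(\nu^t).$$
The integrand in (17) is thus at least $\frac18\mathrm{FI}(\mu^t\|\pi)$. Sum (17) over $N$ iterations, divide by $N\gamma/16$, and use convexity of FI to obtain (16).

With the stated parameters, the expected number of refreshes is at most $NJ\Lambda\gamma\le32J\Lambda K/\varepsilon+1$. By (8), the cost satisfies (11). $\square$

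#### B.3.4 Proof of Theorem 4 (lower bound)

An algorithm knows $n,d,L,K,\varepsilon$ and $\mu_0$, and may draw a random seed before its other random choices. It *succeeds with cost $Q$* on an instance if, with probability at least $\frac34$ over the seed, the conditional law of its output has FI at most $\varepsilon$ and the conditional expected number of block gradients is at most $Q$. This includes algorithms without a seed. It also includes GL-VRLD with an exact score, whose seed is the ladder.

**Theorem 4.** *There are universal constants $c_0,C_0>0$ with the following property. Let $M\ge2$, and suppose*
$$T:=\Big\lfloor\frac{c_0LK}{\sqrt n\,\varepsilon}\Big\rfloor\ge1,\qquad \min\{K,d\}\ge C_0\,nT^5\log(nTM).$$
*Consider an algorithm that evaluates $(h,\nabla h)$ at most $M$ times. Suppose it succeeds with cost $Q$ on every instance that satisfies Assumption 1, $L_h\le C_0L$ and $\mathrm{KL}(\mu_0\|\pi)\le K$ with $\mu_0$ Gaussian. Then $Q>nT/8$.*

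*Proof.* **Step 1: one chain.** Let $m=\lceil C_1T^3\log(nTM)\rceil$, where $C_1$ is a large universal constant. Fix a unit vector $u_0\in\mathbb R^m$. Let $U_1,\dots,U_T$ be independent Haar orthogonal matrices, and put $u_j=U_ju_{j-1}$.

Fix a smooth function $\Psi$ with $0\le\Psi'\le8$, such that $\Psi=0$ on $(-\infty,\frac1{16}]$ and $\Psi'=8$ on $[\frac18,\infty)$. Let
$$\rho(v)=v/\omega(v),\qquad \omega(v)=\sqrt{1+\|v\|^2/100}.$$
Then $\|\rho\|\le10$, and the Jacobian $\nabla\rho$ is symmetric with spectrum in $[\omega^{-3},1]$.

For $x=(x_1,\dots,x_T)\in(\mathbb R^m)^T$, with the convention $x_0=u_0$, define $F=F^{\rm lik}+F^{\rm pr}$ by
$$F^{\rm lik}(x)=\frac12\sum_{j=1}^T\|x_j-U_jx_{j-1}\|^2,\qquad F^{\rm pr}(x)=\frac12\|x_T\|^2+\sum_{j=1}^T\Big[\|x_j\|^2-\Psi\big(\langle u_j,\rho(x_j)\rangle\big)\Big].$$
The first two derivatives of $\Psi$ and $\rho$ have universal bounds. So $\nabla F$ and $\nabla F^{\rm pr}$ are $\ell_0$-Lipschitz for a universal $\ell_0\ge1$. Since $\Psi(a)\le8|a|$, we also have
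$$\|\nabla^2F^{\rm lik}\|\le4,\qquad F(0)=\tfrac12,\qquad F(x)\ge F^{\rm pr}(x)\ge\tfrac12\|x\|^2-32T. \tag{18}$$

We claim that
$$\|\nabla F(x)\|\le\tfrac18\quad\Longrightarrow\quad\langle u_T,\rho(x_T)\rangle\ge\tfrac18. \tag{19}$$
After an orthogonal change of variables in each $x_j$, we may assume $U_j=I$ and $u_j=u_0$. Write $x_{T+1}=0$ and $\Psi_j'=\Psi'(\langle u_0,\rho(x_j)\rangle)$. Then
$$\nabla_jF=4x_j-x_{j-1}-x_{j+1}-\Psi'_j\,\nabla\rho(x_j)u_0 .$$
The number $R=\max_{1\le j\le T}\|x_j\|$ satisfies $4R\le2\max\{R,1\}+8+\frac18$. So $R\le5$ and $\omega(x_j)^2\le\frac54$. With $s_j=\langle u_0,x_j\rangle$, it follows that
$$4s_j\ge s_{j-1}+s_{j+1}+\tfrac12\Psi_j'-\tfrac18. \tag{20}$$
Applying (20) at a minimizing index gives $s_j\ge-\frac1{16}$ for all $j$.

Suppose $s_{j-1}\ge1$, which holds for $j=1$. Then (20) gives $s_j\ge\frac{13}{64}$, so $\langle u_0,\rho(x_j)\rangle\ge\frac18$ and $\Psi_j'=8$. A second use of (20) gives $s_j\ge1$. Induction proves (19).

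**Step 2: the inverse problem.** Take $n$ independent copies $F_1,\dots,F_n$ on disjoint groups of variables $x^1,\dots,x^n$. The total dimension is $d_0=nTm$. Put
$$\alpha=\frac L{4\sqrt n},\qquad \kappa=\frac K{34nT},\qquad \tilde x=\sqrt{\alpha/\kappa}\;x,$$
$$f_i(x)=n\kappa F_i^{\rm lik}(\tilde x^i),\qquad h(x)=\kappa\sum_iF_i^{\rm pr}(\tilde x^i),\qquad \mu_0=\mathcal N(0,I/\alpha).$$
Each $f_i$ is a least-squares function. The matrices $H_i$ have mutually orthogonal ranges and norm at most $4n\alpha=\sqrt n\,L$, so Assumption 1 holds. Both $h$ and $V=f+h$ have $\ell_0\alpha$-Lipschitz gradients.

By (18), $V\ge\frac\alpha2\|x\|^2-32\kappa nT$ and $\mathbb E_{\mu_0}V\le\frac12(\kappa n+\ell_0d_0)$. For $C_0$ large, this gives
$$\mathrm{KL}(\mu_0\|\pi)=\mathbb E_{\mu_0}[V+\log\mu_0]+\log\!\int e^{-V}\le33\kappa nT+\tfrac12\ell_0d_0\le K.$$
If $d>d_0$, extend both the prior and $\mu_0$ by independent $\mathcal N(0,1/\alpha)$ coordinates. For a product target, taking a marginal cannot increase FI. We may therefore ignore these coordinates.

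Put $G=n\kappa\alpha/128=\alpha K/(4352\,T)$. The hypotheses give $\varepsilon\le4c_0\alpha K/T$ and $Td_0=O(K/C_0)$. For $c_0$ small and $C_0$ large, Lemma 2 shows that every law with FI at most $\varepsilon$ satisfies
$$\mathbb E\|\nabla V\|^2\le\varepsilon+2\ell_0\alpha d_0\le G/4.$$

Suppose that $Q\le nT/8$. Stop the algorithm, with output $0$, if it tries to exceed $nT/2$ block queries. By two applications of Markov's inequality, the output $\hat x$ of the stopped algorithm satisfies, on each instance,
$$\mathbb P\big(\|\nabla V(\hat x)\|^2\le G\big)\ge\tfrac34\big(1-\tfrac14-\tfrac14\big)=\tfrac38. \tag{21}$$

**Step 3: each block query reveals at most one new direction.** We work in the rescaled variables. Define a *surrogate run* that answers block queries correctly. It answers a prior query after deleting the $j$th $\Psi$-term of chain $i$ whenever block $i$ has been queried fewer than $j$ times. We regard the output as one additional prior query.

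Fix a chain $i$, and condition on the other chains and on all randomness of the algorithm. After the run ends, append dummy queries until block $i$ has been queried at least $T$ times. The answer to a query $x$ of this block is determined by $x$ and the products $U_lx_{l-1}$ and $U_l^\top x_l$ for $1\le l\le T$.

For $t\le T$, let $\mathcal G_t$ be the $\sigma$-field generated by:

- the matrices $U_1,\dots,U_{t-1}$;
- all products belonging to the first $t-1$ queries of block $i$;
- the products with $l>t$ belonging to its $t$th query.

Let $E_l$ be the span of the vectors $x_{l-1}$ and $U_l^\top x_l$ over the first $l-1$ queries, and set $E_{T+1}=\{0\}$. Then $E_1=\{0\}$ and $\dim E_l\le2T$. The objects $u_{t-1}$, $E_t$ and $E_{t+1}$ are $\mathcal G_t$-measurable. So is every prior query made before the $t$th query of block $i$.

Each revealed product is taken with a vector determined by earlier information. By invariance of Haar measure and induction over the products, the conditional law of $U_t$ given $\mathcal G_t$ is as follows. It is known on $E_t$, and it is a uniformly random isometry from $E_t^\perp$ onto $(U_tE_t)^\perp$. Writing $\mathsf P_E$ for orthogonal projection, we have
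$$u_t=U_t\mathsf P_{E_t}u_{t-1}+v_t,$$
where $v_t$ is conditionally uniform on a sphere of radius at most one in a subspace of dimension at least $m-2T\ge m/2$. For any $\mathcal G_t$-measurable unit vector $e$, the spherical cap bound gives
$$\mathbb P\big(|\langle v_t,e\rangle|>\zeta\big)\le2e^{-m\zeta^2/4},\qquad \zeta:=\frac1{250\,T^{3/2}}.$$

Apply this bound to an orthonormal basis of $E_{t+1}$, and to the direction of $x_t$ in each prior query made before the $t$th query of block $i$. Over all $i$ and $t$, there are at most $nT(2T+M+1)$ such events. For $C_1$ large, none of them occurs with probability at least $\frac34$.

On that event, the numbers $a_t=\|\mathsf P_{E_t}u_{t-1}\|$ satisfy $a_1=0$ and $a_{t+1}\le a_t+\sqrt{2T}\zeta$. Every prior query made before the $t$th query of block $i$ therefore obeys
$$|\langle u_t,\rho(x_t)\rangle|\le10(a_t+\zeta)\le10\,T\sqrt{2T}\,\zeta<\tfrac1{16}. \tag{22}$$
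All deleted terms vanish near the points at which they were deleted. By induction over the queries, the true run coincides with the surrogate run.

**Step 4: conclusion.** At most $nT/2$ block queries are made, so at least $n/2$ blocks are queried fewer than $T$ times. On the event of Step 3, inequality (22) applies to the output with $t=T$ for each such chain. By (19), each of these chains has $\|\nabla F_i\|>\frac18$. Thus, with probability at least $\frac34$ over the instance and the algorithm,
$$\|\nabla V(\hat x)\|^2=\kappa\alpha\sum_i\|\nabla F_i\|^2>\frac{n\kappa\alpha}{128}=G.$$
This contradicts (21), so $Q>nT/8$. Since $T\ge1$, this bound is $\Omega(n+\sqrt n\,LK/\varepsilon)$. $\square$
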